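\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\fS}{\mathfrak S}
\newcommand{\Cr}{C_{\mathcal R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Net}[1]{\mathcal N_\varphi^{#1}}
\newcommand{\Clo}[1]{\overline{\mathcal N_\varphi^{#1}(\R^n)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

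\begin{document}

\title{Noncompact uniform approximation:\\ one hidden layer and unbounded activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform closure on $\R^n$ of the neural networks with $l$ hidden layers is determined for all $n$, all $l$, and all continuous nonaffine activation functions $\varphi$ with affine asymptotes at $\pm\infty$. A theorem of van Nuland does this for bounded $\varphi$, except for one hidden layer and distinct limits at $\pm\infty$, which is the classical sigmoidal setting. In that setting we prove that a function approximable with two hidden layers is approximable with one if and only if it satisfies two conditions at infinity: its increment along a line depends only on the direction of the line, and, in each affine plane, the sum of its limits at the two ends of a line through a given point is the same for almost all directions. If these conditions are violated by an amount $\delta$, then the distance to the one-layer networks lies between $\delta/4$ and $2n\delta$. The constant $1/4$ and the order $n$ are optimal. For one hidden layer, the classification extends to all continuous nonpolynomial $\varphi$ with polynomial asymptotes. For $\varphi(t)=\max(t,0)^k$ with $k\geq2$, networks of arbitrary depth have the same closure as the continuous piecewise polynomials. In contrast with the case $k=1$, no fixed depth then suffices for the bounded functions in this closure when $n\geq2$.
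\end{abstract}

\section{Introduction}

On a compact set of inputs, the choice of depth and activation function has no effect on what a neural network can approximate: one hidden layer and any continuous nonpolynomial activation function give every continuous function \cite{Cybenko,LLPS}. Both choices begin to matter once the error is required to be small at \emph{every} point of $\R^n$.

Sufficient conditions for such global approximation by sigmoidal networks go back to Ito \cite{Ito}. Other work on unbounded domains uses $L^p$-norms \cite{WQ} or weighted supremum norms \cite{HIIS1,HIIS2,Lindsey}, neither of which bounds the error uniformly. For the unweighted supremum norm, the strongest result we know of is due to van Nuland \cite{vN}, and concerns continuous nonconstant activation functions $\varphi$ with finite limits $\varphi(\pm\infty)$. If the two limits agree, the approximable functions form the commutative resolvent algebra $\Cr(\R^n)$. If they differ, and there are at least two hidden layers, the approximable functions form a larger algebra $\fS(\R^n)$, generated by the functions $x\mapsto\tanh(a\cdot x)$.

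Two of the most familiar kinds of network fall outside this classification. What can be approximated by a sigmoidal network with \emph{one} hidden layer? And what can be approximated with an \emph{unbounded} activation function, such as ReLU? We answer both questions.

\subsection{The case of bounded $\varphi$}

Let $\varphi(-\infty)\neq\varphi(\infty)$. It is shown in \cite[Section 5.2]{vN} that one hidden layer is weaker than two, by means of a necessary condition: if $f$ is approximable with one hidden layer, then $\lim_{t\to\infty}(f(tv)+f(-tv))$ has the same value for almost all $v$. This condition is not sufficient. On $\R^2$ it is satisfied by
\begin{equation}\label{eq:example}
f(x_1,x_2)=\tanh(x_1)\,e^{-x_2^2},
\end{equation}
whose total increment along a horizontal line depends on the height of that line. A one-layer network has the same increment along any two parallel lines.

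Our first result says that, within $\fS(\R^n)$, these two obstructions are the only ones, provided that the first is tested in every affine plane. Their size determines the distance to the one-layer networks up to a factor of order $n$, and this order cannot be improved.

The difficulty is that the approximating networks must in general use more and more weight directions, so that estimates depending on the number of neurons are of no use. We avoid such estimates by correcting the target function along subspaces of codimension $1,2,\ldots,n$ in turn. Corrections along different subspaces of the same codimension do not interfere at that stage, and hence only the $n$ stages contribute to the error.

Three earlier lines of work enter here. Limits along rays, viewed as homomorphisms of an algebra of asymptotically homogeneous functions, are the basic tool of Georgescu and Nistor \cite{GN} in their study of $N$-body Hamiltonians. The compactification of $\R^n$ belonging to $\fS(\R^n)$ is the astral space of Dud\'ik, Schapire and Telgarsky \cite{DST}. The idea of recognising sums of step functions by alternating sums along flags comes from Varchenko and Gelfand \cite{VG}, who consider exact representation on a fixed hyperplane arrangement.

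\subsection{The case of unbounded $\varphi$}

Deleting the biases of a ReLU network changes it by a bounded function and leaves a positively homogeneous one, a fact used for instance in \cite{HBDS}. We identify the closure of the possible bounded remainders, for every $\varphi$ with affine asymptotes and every depth. It follows that the approximable functions depend on $\varphi$ only through its asymptotes. With one hidden layer the same is true for polynomial asymptotes of any degree. This covers the whole class of continuous, nonpolynomial, asymptotically polynomial activation functions; for its unbounded members, \cite{vN} establishes that $C_0(\R^n)$ is approximable.

For deep networks, faster than linear growth changes the answer. The rectified powers lead to semialgebraic geometry, and two hidden layers no longer suffice for bounded target functions.

\section{Notation and summary of main results}

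All functions are real-valued, and $\N=\{1,2,\ldots\}$. We write $|x|$ for the Euclidean norm and $\|f\|\in[0,\infty]$ for the supremum norm. Closures and distances of functions refer to the latter. We put $p_a(x):=a\cdot x$, and $P_V$ is the orthogonal projection onto a subspace $V$. The symbol $C_0$ refers to continuous functions that vanish at infinity.

Following \cite{vN}, we let $\Net0(\R^n):=\{p_a: a\in\R^n\}$ and
\[
\Net l(\R^n):=\spn\big\{\varphi\circ(f+b): f\in\Net{l-1}(\R^n),~b\in\R\big\},\qquad
\Net\infty(\R^n):=\bigcup_{l\in\N}\Net l(\R^n).
\]
Let $\fS(\R^n)$ be the closed unital algebra generated by the functions $\tanh\circ p_a$. By the Stone--Weierstrass theorem, $\fS(\R)$ consists of the continuous functions with finite limits at $\pm\infty$. Let $\Cr(\R^n)$ be the closed span of the functions $g\circ P_V$, for subspaces $V\subseteq\R^n$ and $g\in C_0(V)$. In particular, $\Cr(\R)=C_0(\R)+\R1$. We use the following results from \cite[Theorems 3.7, 4.5, 5.9 and Lemma 5.4]{vN}.
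\begin{enumerate}
\item[(N1)] If $\overline{\Net1(\R)}$ contains a nonzero element of $C_0(\R)$, then $C_0(\R^n)\subseteq\Clo1$ for all $n$.
\item[(N2)] If $0\neq\varphi\in C_0(\R)$, then $\Clo1=\Clo\infty=\Cr(\R^n)$, and this space is a unital algebra.
\item[(N3)] If $\varphi\in\fS(\R)$ and $\varphi(-\infty)\neq\varphi(\infty)$, then $\overline{\Net1(\R)}=\fS(\R)$ and $\Clo2=\Clo\infty=\fS(\R^n)$.
\end{enumerate}

For $f\in\fS(\R^n)$ and $v\in\R^n$ we define
\[
L_vf(x):=\lim_{t\to\infty}f(x+tv),\qquad J_vf:=L_vf-L_{-v}f,\qquad S_vf:=L_vf+L_{-v}f.
\]
The limit exists by Lemma \ref{lem:L}. As a pointwise limit of continuous functions, it is Borel measurable in $v$. The \textbf{defect} of $f$ is $\delta(f):=\max\{\delta_1(f),\delta_2(f)\}$, where
\[
\delta_1(f):=\sup_{v,x,y\in\R^n}|J_vf(x)-J_vf(y)|,\qquad
\delta_2(f):=\sup_{x,E}~\esssup_{(v,w)\in E\times E}|S_vf(x)-S_wf(x)|.
\]
Here $x$ runs over $\R^n$, and $E$ over the two-dimensional linear subspaces of $\R^n$ with their Lebesgue measure. For $n=1$ we set $\delta_2=0$. Finally,
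\[
\fS_1(\R^n):=\{f\in\fS(\R^n):\delta(f)=0\}.
\]

Our first main result is proved in Sections \ref{sct:odd} and \ref{sct:bounded}.

\begin{thm}\label{thm:A}
Let $n\in\N$, and let $\varphi\in C(\R)$ have finite and distinct limits at $\pm\infty$. A function $f:\R^n\to\R$ belongs to $\Clo1$ if and only if the following hold.
\begin{enumerate}[(a)]
\item The sequence $(f(x_k))$ converges in $\R$ whenever $(a\cdot x_k)$ converges in $[-\infty,\infty]$ for every $a\in\R^n$.
\item For every $v\in\R^n$, the function $J_vf$ is constant.
\item For every $x\in\R^n$ and every two-dimensional subspace $E$, the function $v\mapsto S_vf(x)$ is constant almost everywhere on $E$.
\end{enumerate}
Condition (a) is equivalent to $f\in\fS(\R^n)$, so that $\Clo1=\fS_1(\R^n)$. Moreover,
\begin{equation}\label{eq:distance}
\tfrac14\,\delta(f)\leq\dist\big(f,\Net1(\R^n)\big)\leq 2n\,\delta(f)\qquad(f\in\fS(\R^n)).
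\end{equation}
For $n\geq2$ the constant $\frac14$ is optimal, and $2n$ cannot be replaced by a number smaller than $(n-2)/4$.
\end{thm}

We say that $\varphi$ has \textbf{asymptotes} $Q_\pm$ if $Q_+$ and $Q_-$ are polynomials with $\varphi(t)-Q_\pm(t)\to0$ as $t\to\pm\infty$. With $\deg0:=-\infty$, we then put $d_\pm:=\deg(Q_+\pm Q_-)$ and
\[
\cH^1_\varphi(\R^n):=\spn\Big(\big\{p_a^{\,i}: a\in\R^n,~1\leq i\leq d_+\big\}\cup\big\{|p_a|\,p_a^{\,j-1}: a\in\R^n,~1\leq j\leq d_-\big\}\Big).
\]
If both asymptotes are affine, then
\[
\varphi_\infty(t):=\lim_{s\to\infty}\varphi(st)/s=\alpha t+\beta|t|,
\]
where $2\alpha$ and $2\beta$ are the slopes of $Q_++Q_-$ and $Q_+-Q_-$. In this case we define the spaces of networks without biases
\[
\cH^0_\varphi(\R^n):=\Net0(\R^n),\qquad \cH^l_\varphi(\R^n):=\spn\{\varphi_\infty\circ h:h\in\cH^{l-1}_\varphi(\R^n)\}.
\]
Using $-h$ alongside $h$ shows that
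\begin{equation}\label{eq:H}
\cH^l_\varphi(\R^n)=\spn\{\alpha h,~\beta|h|:h\in\cH^{l-1}_\varphi(\R^n)\}.
\end{equation}
Thus the two definitions of $\cH_\varphi^1(\R^n)$ agree, and the spaces increase with $l\geq1$. Their union over $l\geq1$ is denoted by $\cH^\infty_\varphi(\R^n)$. Our second main result is proved in Section \ref{sct:unbounded}.

\begin{thm}\label{thm:B}
Let $n\in\N$, and let $\varphi\in C(\R)$ be nonpolynomial with asymptotes $Q_\pm$.
\begin{enumerate}
\item We have
\[
\Clo1=\cH^1_\varphi(\R^n)\oplus\begin{cases}\Cr(\R^n)&\text{if }Q_+=Q_-,\\ \fS_1(\R^n)&\text{if }Q_+\neq Q_-.\end{cases}
\]
\item If $Q_+$ and $Q_-$ are affine and $2\leq l\leq\infty$, then
\[
\Clo l=\cH^l_\varphi(\R^n)\oplus\begin{cases}\Cr(\R^n)&\text{if }Q_+=Q_-,\\ \fS(\R^n)&\text{if }Q_+\neq Q_-.\end{cases}
\]
\end{enumerate}
\end{thm}

For constant asymptotes the first summand vanishes, and three of the four cases reduce to \cite[Theorem 2.2]{vN}.

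A set is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{q>0\}$ with $q$ a polynomial, and a function is semialgebraic if its graph is. A function is \emph{piecewise polynomial} if it is polynomial on each member of a finite semialgebraic partition of $\R^n$. Our third main result is proved in Section \ref{sct:powers}.

\begin{thm}\label{thm:C}
Let $n\in\N$ and $\varphi(t)=\max(t,0)^k$ for an integer $k\geq2$. Then $\Clo\infty$ is the closure of the continuous piecewise polynomial functions. Its bounded elements form the closure of the bounded continuous semialgebraic functions. If $n\geq2$, then for each $l\in\N$ there is an $f\in\Clo\infty$ with
\[
\dist\big(f,\Net l(\R^n)\big)=\|f\|=1.
\]
\end{thm}

We record two consequences.

\begin{cor}
Let $n\geq2$, and let $\varphi$ be as in Theorem \ref{thm:A}. A function $f\in\fS(\R^n)$ is approximable with one hidden layer if and only if its restriction to every affine plane $\Pi\cong\R^2$ is. More precisely,
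\[
\dist\big(f,\Net1(\R^n)\big)\leq 8n\,\sup_\Pi\dist\big(f|_\Pi,\Net1(\R^2)\big).
\]
\end{cor}
\begin{proof}
Restriction to $\Pi$ maps $\Net1(\R^n)$ into $\Net1(\R^2)$ and $\fS(\R^n)$ into $\fS(\R^2)$. Two parallel lines lie in a common affine plane, so $\delta(f)=\sup_\Pi\delta(f|_\Pi)$. Apply the upper bound in \eqref{eq:distance} to $f$ and the lower bound to $f|_\Pi$.
\end{proof}

\begin{cor}
For given $n$ and $l$, the space $\Clo l$ is the same for ReLU, Leaky ReLU, ELU, GELU, Swish and Softplus. Its bounded elements form $\fS_1(\R^n)$ if $l=1$, and $\fS(\R^n)$ if $l\geq2$.
\end{cor}
\begin{proof}
These functions have affine asymptotes with $\alpha\neq0$ and $\beta\neq0$, so they give the same spaces \eqref{eq:H}. A bounded element of $\cH^l_\varphi(\R^n)$ is zero by positive homogeneity. Now use Theorem \ref{thm:B}.
\end{proof}

\section{Approximation of continuous functions with odd limits at infinity}\label{sct:odd}

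This section supplies the functions that will serve as corrections in the proof of Theorem \ref{thm:A}. We call a function \emph{$W$-invariant} if it is unchanged by translations along the subspace $W$. We also use the truncation $T_r(t):=\max\{-r,\min\{r,t\}\}$.

\begin{defn}
For a subspace $W\subsetneq\R^n$, let $D_W$ be the space of continuous $W$-invariant functions $h$ on $\R^n$ for which there is a continuous odd function $b$ on the unit sphere of $W^\perp$ such that
\[
h(x)-b(x/|x|)\to0\qquad(x\in W^\perp,~|x|\to\infty).
\]
\end{defn}

For example, $\tanh\circ p_a\in D_{a^\perp}$ if $a\neq0$. For $h\in D_W$ we have
\begin{equation}\label{eq:LD}
\lim_{t\to\infty}h(x+tv)=\begin{cases}h(x)&\text{if }v\in W,\\ b\big(P_{W^\perp}v/|P_{W^\perp}v|\big)&\text{if }v\notin W.\end{cases}
\end{equation}

As in \cite[Section 3]{vN}, we start from an integral of ridge functions whose Riemann sums converge uniformly on the whole space. Its limit at infinity is a Gaussian version of the hemispherical transform, for which see \cite{Rubin}.

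\begin{lem}\label{lem:Gauss}
Let $\gamma_z$ be the Gaussian measure on $\R^n$ with mean $z$ and identity covariance, and put
\[
F_z(x):=\int_{\R^n}\tanh(a\cdot x)\,d\gamma_z(a).
\]
Then $F_z\in\overline{\cN^1_{\tanh}(\R^n)}$, and $F_z(tu)\to\erf(z\cdot u/\sqrt2)$ as $t\to\infty$, uniformly over unit vectors $u$.
\end{lem}
\begin{proof}
Let $0<\eps<1$. For a unit vector $u$, the variable $a\cdot u$ is normal with mean $z\cdot u$ and variance $1$, so
\begin{equation}\label{eq:slab}
\gamma_z\{a:|a\cdot u|<\eps\}\leq\eps.
\end{equation}
Partition $\R^n$ into countably many half-open cubes $K_i$ of diameter $\eps^2$, choose $a_i\in K_i$, and set $G:=\sum_i\gamma_z(K_i)\tanh\circ p_{a_i}$. The series converges uniformly, so $G\in\overline{\cN^1_{\tanh}(\R^n)}$.

Since $|s\tanh'(s)|\leq1$, we have $|\tanh s'-\tanh s|\leq|\log(s'/s)|$ whenever $ss'>0$. If $a\in K_i$ and $|a\cdot u|\geq\eps$, then $(a_i\cdot u)/(a\cdot u)\in[1-\eps,1+\eps]$. Treating the remaining $a$ with \eqref{eq:slab}, we obtain
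\[
|F_z(tu)-G(tu)|\leq-\log(1-\eps)+2\eps\qquad(t\geq0,~|u|=1),
\]
which proves the first statement. For the second, note that $\int\sgn(a\cdot u)\,d\gamma_z(a)=\erf(z\cdot u/\sqrt2)$. By \eqref{eq:slab}, this number differs from $F_z(tu)$ by at most $1-\tanh(t\eps)+\eps$.
\end{proof}

\begin{prop}\label{prop:D}
For every subspace $W\subsetneq\R^n$ we have $D_W\subseteq\overline{\cN^1_{\tanh}(\R^n)}\subseteq\fS(\R^n)$.
\end{prop}
\begin{proof}
The second inclusion follows from (N3). For the first we may assume $W=\{0\}$, because composition with $P_{W^\perp}$ turns one-layer networks on $W^\perp$ into one-layer networks on $\R^n$.

Let $Y\subseteq C(S^{n-1})$ be the closed span of the functions $u\mapsto\erf(z\cdot u)$, $z\in\R^n$. We differentiate with respect to the weights, as in \cite{LLPS}. The map $s\mapsto\erf\circ(s\,p_z)$ from $\R$ to $Y$ is given by a norm-convergent power series, whose coefficients therefore lie in $Y$. All odd Taylor coefficients of $\erf$ are nonzero, so $p_z^{\,j}\in Y$ for odd $j$. The powers $p_z^{\,j}$ span the homogeneous polynomials of degree $j$. By the Stone--Weierstrass theorem and taking odd parts, $Y$ contains all continuous odd functions on $S^{n-1}$.

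Given $h\in D_{\{0\}}$ and $\eps>0$, Lemma \ref{lem:Gauss} now provides $F\in\spn\{F_z:z\in\R^n\}$ with $|h-F|\leq\eps$ outside some ball. The function $h-F-T_\eps\circ(h-F)$ is continuous with compact support, so it belongs to $\overline{\cN^1_{\tanh}(\R^n)}$ by (N1) and (N3). Hence $h$ is within $\eps$ of this space.
\end{proof}

\section{Bounded activation functions and one hidden layer}\label{sct:bounded}

In this section $\varphi\in\fS(\R)$ satisfies $\varphi(-\infty)\neq\varphi(\infty)$. By (N3),
\begin{equation}\label{eq:ridge}
\Clo1=\overline{\spn}\{g\circ p_a:g\in\fS(\R),~a\in\R^n\}=\overline{\cN^1_{\tanh}(\R^n)}.
\end{equation}

\begin{lem}\label{lem:L}
For each $v\in\R^n$, the map $L_v$ is a well-defined contractive unital algebra homomorphism of $\fS(\R^n)$ into itself. If $|x_k|\to\infty$ and $x_k/|x_k|\to v$, then
\[
f(x_k)-L_vf(x_k)\to0\qquad(f\in\fS(\R^n)).
\]
\end{lem}
\begin{proof}
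Let $f=\tanh\circ p_a$. If $a\cdot v=0$, then $L_vf=f$. Otherwise $L_vf$ is the constant $\sgn(a\cdot v)$, and $f(x_k)$ converges to this constant. Taking limits along rays is linear, multiplicative and contractive. Hence both statements pass to polynomials in such functions, and then to their uniform limits.
\end{proof}

\begin{lem}\label{lem:astral}
A function $f:\R^n\to\R$ satisfies condition (a) of Theorem \ref{thm:A} if and only if $f\in\fS(\R^n)$.
\end{lem}
\begin{proof}
Condition (a) holds for $\tanh\circ p_a$ and is preserved by linear combinations, products and uniform limits. For the converse we use the astral space $X$ of \cite[Section 1.2, Theorems 4.8 and 6.3]{DST}. This is a compact, first countable space containing $\R^n$ as a dense subset. Each $p_a$ extends to a continuous map $X\to[-\infty,\infty]$, and these extensions separate the points of $X$. By the Stone--Weierstrass theorem, $\fS(\R^n)=C(X)|_{\R^n}$.

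Suppose that $f$ satisfies (a). For $\xi\in X$, choose $x_k\in\R^n$ converging to $\xi$ and put $\bar f(\xi):=\lim_kf(x_k)$. Interlacing two such sequences shows that $\bar f$ is well defined, and it extends $f$. Given $\eps>0$, first countability yields an open neighbourhood $O$ of $\xi$ with $|f-\bar f(\xi)|\leq\eps$ on $O\cap\R^n$. Then $|\bar f-\bar f(\xi)|\leq\eps$ on $O$. Thus $\bar f\in C(X)$.
\end{proof}

One half of \eqref{eq:distance} is a direct computation.

\begin{prop}\label{prop:lower}
The defect is a seminorm on $\fS(\R^n)$ that satisfies $\delta(f)\leq4\|f\|$ and vanishes on $\Clo1$. Consequently, $\delta(f)\leq4\dist(f,\Net1(\R^n))$.
\end{prop}
\begin{proof}
The first two assertions hold because each $L_v$ is linear and contractive. Let $f=g\circ p_a$ with $g\in\fS(\R)$. Then $J_vf$ is the constant $\sgn(a\cdot v)(g(\infty)-g(-\infty))$. If $a\perp E$, then $S_vf=2f$ for all $v\in E$. Otherwise $S_vf=g(\infty)+g(-\infty)$ for almost all $v\in E$. Hence $\delta(f)=0$, and the remaining assertions follow from \eqref{eq:ridge}.
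\end{proof}

\subsection{Converse inequality}

The first lemma constructs a single correction. The function $c$ in its statement need not be continuous.

\begin{lem}\label{lem:correction}
Let $W\subsetneq\R^n$ be a subspace, let $\Sigma$ be the unit sphere of $W^\perp$, and let $g\in\fS(\R^n)$ be $W$-invariant. Suppose that $r>0$ and that $c:\Sigma\to\R$ is an odd function with
\[
\|L_wg-c(w)\|<r\qquad(w\in\Sigma).
\]
Then there is an $h\in D_W$ with $\|g-h\|\leq r$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:L} in the directions $w$ and $-w$. It shows that each $w\in\Sigma$ has an open neighbourhood $O_w\subseteq\Sigma$ and a radius $R_w>0$ such that
\[
|g(tu)-c(w)|\leq r\quad\text{and}\quad|g(-tu)+c(w)|\leq r\qquad(u\in O_w,~t\geq R_w).
\]
Choose a finite subcover $(O_{w_i})$ and a subordinate continuous partition of unity $(\lambda_i)$. Put $R:=\max_iR_{w_i}$ and $b_0:=\sum_ic(w_i)\lambda_i$. Taking convex combinations, and replacing $u$ by $-u$ in the second inequality, gives
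\[
|g(tu)-b_0(u)|\leq r\quad\text{and}\quad|g(tu)+b_0(-u)|\leq r\qquad(u\in\Sigma,~t\geq R).
\]
Hence the continuous odd function $b(u):=\frac12(b_0(u)-b_0(-u))$ satisfies $|g(tu)-b(u)|\leq r$ for $t\geq R$.

On $W^\perp$, define $h_0(tu):=\min\{1,t/R\}\,b(u)$ for $t\geq0$ and $u\in\Sigma$, and put $h:=g-T_r\circ(g-h_0)$. Then $h$ is continuous, $|g-h|\leq r$, and $h(tu)=b(u)$ for $t\geq R$. The $W$-invariant extension of $h$ is as required.
\end{proof}

To organise the corrections we restrict attention, for the moment, to finitely many subspaces.

\begin{defn}
Let $\Lambda$ be a finite family of subspaces of $\R^n$ that contains $\{0\}$ and $\R^n$ and is closed under intersections. We denote by $\cA_\Lambda$ the unital algebra generated by the spaces $D_W$, for $W\in\Lambda\setminus\{\R^n\}$. For $v\in\R^n$, let $W(v)$ be the smallest member of $\Lambda$ containing $v$. For $W\in\Lambda$, put $W^\circ:=\{v:W(v)=W\}$.
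\end{defn}

By Proposition \ref{prop:D} we have $\cA_\Lambda\subseteq\fS(\R^n)$. The set $W^\circ$ is obtained from $W$ by removing finitely many proper subspaces. It is therefore nonempty, symmetric, open in $W$, and of full measure in $W$.

\begin{lem}\label{lem:strata}
Let $f\in\cA_\Lambda$ and $W\in\Lambda$.
\begin{enumerate}[(i)]
\item For $v\in W^\circ$, the function $L_vf$ is $W$-invariant. The map $v\mapsto L_vf$ is norm continuous on $W^\circ$.
\item For all $v,w\in\R^n$, we have $L_{v+\eps w}f\to L_wL_vf$ in norm as $\eps\downarrow0$.
\item If $v\in W^\circ$ and $w\notin W$, then $W(v+\eps w)\supsetneq W$ for all sufficiently small $\eps>0$.
\end{enumerate}
\end{lem}
\begin{proof}
As the maps $L_v$ are homomorphisms, it suffices to check (i) and (ii) for $f\in D_V$ with $V\in\Lambda\setminus\{\R^n\}$. We use \eqref{eq:LD}.

(i) If $W\subseteq V$, then $L_vf=f$ for all $v\in W$, and $f$ is $W$-invariant. Otherwise $W^\circ\cap V=\emptyset$, and $L_vf$ is a constant depending continuously on $v\in W^\circ$.

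(ii) If $v\in V$, then $L_{v+\eps w}f=L_wf=L_wL_vf$ for all $\eps>0$. If $v\notin V$, then for small $\eps$ the function $L_{v+\eps w}f$ is a constant, which tends to the constant $L_vf=L_wL_vf$.

(iii) For small $\eps$, no member of $\Lambda$ that omits $v$ contains $v+\eps w$. Hence $W(v+\eps w)$ contains $v$, and therefore contains both $W$ and $w$.
\end{proof}

To keep the error from being multiplied at each stage, we measure functions against their mean value at infinity. Let $\gamma:=\gamma_0$ be the standard Gaussian measure, and define, for $f\in\fS(\R^n)$,
\[
m(f):=\int_{\R^n}L_zf(0)\,d\gamma(z),\qquad\|f\|_*:=\|f-m(f)\|,\qquad M_vf:=\tfrac12S_vf.
\]
The functional $m$ is linear, and $\inf f\leq m(f)\leq\sup f$. Thus $\|\cdot\|_*$ is a seminorm that vanishes on constants and satisfies
\begin{equation}\label{eq:osc}
\|f\|_*\leq\sup f-\inf f\leq2\|f\|.
\end{equation}
By \eqref{eq:LD} and the symmetry of $\gamma$, the functional $m$ vanishes on each space $D_W$.

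\begin{lem}\label{lem:defect}
For $f\in\cA_\Lambda$ the following hold.
\begin{enumerate}[(i)]
\item $\|L_vf-M_vf\|_*\leq\frac12\delta(f)$ for all $v\in\R^n$.
\item $\|M_vf-M_wf\|\leq\frac12\delta(f)$ whenever $W(v)=W(w)$.
\item $|m(M_vf)-m(M_wf)|\leq\frac12\delta(f)$ for all $v,w\in\R^n$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $L_vf-M_vf=\frac12J_vf$, so this follows from \eqref{eq:osc} and the definition of $\delta_1$.

(ii) Put $W:=W(v)=W(w)$. If $v$ and $w$ are linearly dependent, they are both zero or both nonzero, and $M_v=M_w$. Otherwise they span a plane $E\subseteq W$. Fix $x\in\R^n$. By Lemma \ref{lem:strata}(i), the function $(v',w')\mapsto|S_{v'}f(x)-S_{w'}f(x)|$ is continuous on the open subset $(E\cap W^\circ)^2$ of $E\times E$. Its value at $(v,w)$ is therefore at most its essential supremum, which is at most $\delta_2(f)$.

(iii) Let $\Omega:=(\R^n)^\circ$. By (ii), the numbers $M_zf(0)$ with $z\in\Omega$ lie in a closed interval $I$ of length $\frac12\delta(f)$. For any $v\in\R^n$, the symmetry of $\gamma$, Lemma \ref{lem:strata}(ii) and dominated convergence give
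\[
m(M_vf)=\frac12\int\big(L_zL_vf+L_{-z}L_{-v}f\big)(0)\,d\gamma(z)=\lim_{\eps\downarrow0}\int M_{v+\eps z}f(0)\,d\gamma(z).
\]
For each $\eps>0$ we have $v+\eps z\in\Omega$ for almost all $z$. Hence $m(M_vf)\in I$.
\end{proof}

The next proposition contains the main step. Its bound does not depend on $\Lambda$.

\begin{prop}\label{prop:upper}
For every $f\in\cA_\Lambda$ we have $\dist(f,\Net1(\R^n))\leq2n\,\delta(f)$.
\end{prop}
\begin{proof}
Fix $d>\delta(f)$. For $j=0,\ldots,n$ we construct $f_j\in\cA_\Lambda$ such that $f-f_j\in\Clo1$ and
\begin{equation}\label{eq:induction}
\|L_vf_j\|_*\leq2jd\qquad\text{whenever }\codim W(v)\leq j.
\end{equation}
This suffices. Indeed, taking $j=n$ and $v=0$ gives $\|f_n-m(f_n)\|\leq2nd$, and constants are one-layer networks.

We take $f_0:=f$. If $W(v)=\R^n$, then $L_vf$ is constant by Lemma \ref{lem:strata}(i), so \eqref{eq:induction} holds for $j=0$.

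Now let $j\geq1$, suppose that $F:=f_{j-1}$ has been constructed, and put $\eta:=2(j-1)d$. By Proposition \ref{prop:lower} we have $\delta(F)=\delta(f)<d$.

\medskip\noindent\emph{The correction along one subspace.}
Let $W\in\Lambda$ have codimension $j$. Choose $v\in W^\circ$ and put $g:=M_vF$. This function is $W$-invariant by Lemma \ref{lem:strata}(i). For a unit vector $w\in W^\perp$, Lemma \ref{lem:strata}(ii) gives the norm limits
\begin{align}
L_wg&=\lim_{\eps\downarrow0}\tfrac12\big(L_{v+\eps w}F+L_{-v+\eps w}F\big),\label{eq:Lg}\\
M_wg&=\lim_{\eps\downarrow0}\tfrac12\big(M_{v+\eps w}F+M_{v-\eps w}F\big).\label{eq:Mg}
\end{align}
By Lemma \ref{lem:strata}(iii), the subspaces $W(\pm v+\eps w)$ have codimension less than $j$ for small $\eps>0$. Hence \eqref{eq:Lg} and the induction hypothesis imply $\|L_wg\|_*\leq\eta$. From \eqref{eq:Mg} and Lemma \ref{lem:defect}(iii) we obtain $|m(M_wg)-m(g)|\leq\frac12\delta(F)$.

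The function $c(w):=\frac12m(J_wg)$ is odd, and $m(L_wg)=c(w)+m(M_wg)$. Therefore
\[
\|L_wg-m(g)-c(w)\|\leq\|L_wg\|_*+|m(M_wg)-m(g)|<\eta+\tfrac12d.
\]
Lemma \ref{lem:correction}, applied to $g-m(g)$, provides $h_W\in D_W$ with $\|g-m(g)-h_W\|\leq\eta+\frac12d$. Since $m(h_W)=0$, this says that $\|g-h_W\|_*\leq\eta+\frac12d$.

For an arbitrary $u\in W^\circ$, Lemma \ref{lem:defect}(i), (ii) and \eqref{eq:osc} now yield
\begin{equation}\label{eq:onestratum}
\begin{aligned}
\|L_uF-h_W\|_*&\leq\|L_uF-M_uF\|_*+\|M_uF-M_vF\|_*+\|g-h_W\|_*\\
&\leq\tfrac12d+d+\eta+\tfrac12d=2jd.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Combining the corrections.}
Define
\[
f_j:=F-\sum_{W\in\Lambda,~\codim W=j}h_W.
\]
Then $f_j\in\cA_\Lambda$, and $f-f_j\in\Clo1$ by Proposition \ref{prop:D} and \eqref{eq:ridge}. By \eqref{eq:LD}, the function $L_uh_W$ equals $h_W$ if $u\in W$ and is constant otherwise. There are two cases to check.
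\begin{itemize}
\item If $\codim W(u)<j$, then $u$ lies in none of the subspaces in the sum. Hence $\|L_uf_j\|_*=\|L_uF\|_*\leq\eta$.
\item If $\codim W(u)=j$, then $W(u)$ is the only one of them containing $u$. Hence $\|L_uf_j\|_*=\|L_uF-h_{W(u)}\|_*\leq2jd$ by \eqref{eq:onestratum}.
\end{itemize}
This proves \eqref{eq:induction}.
\end{proof}

\begin{thm}\label{thm:distance}
The inequalities \eqref{eq:distance} hold for all $f\in\fS(\R^n)$. In particular, $\Clo1=\fS_1(\R^n)$.
\end{thm}
\begin{proof}
The lower bound is Proposition \ref{prop:lower}. A polynomial in finitely many functions $\tanh\circ p_{a_i}$ belongs to $\cA_\Lambda$ as soon as $\Lambda$ contains the subspaces $a_i^\perp$. By Proposition \ref{prop:upper}, the upper bound thus holds on a dense subset of $\fS(\R^n)$. Both of its sides are norm continuous in $f$, so it holds everywhere. The last statement follows because $\Clo1\subseteq\fS(\R^n)$.
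\end{proof}

Neither of the conditions (b) and (c) can be omitted. The function \eqref{eq:example} has $\delta_1=2$ and $\delta_2=0$. The function $x_1^2/(1+x_1^2+x_2^2)$ has $\delta_1=0$ and $\delta_2=2$; it lies in $\fS(\R^2)$ because it is the square of an element of $D_{\{0\}}$.

\subsection{Optimality of the constants}

For $n\geq2$, the function $f(x)=\tanh(x_1)\tanh(x_2)$ has norm $1$, and $S_vf=2\sgn(v_1v_2)$ when $v_1v_2\neq0$. Hence $\delta(f)=4$, and the lower bound in \eqref{eq:distance} is attained. The following example shows that the upper bound must grow linearly with $n$.

\begin{thm}\label{thm:sharp}
For $n\geq3$, define
\[
\rho_j(x):=\frac{x_j}{\sqrt{1+x_j^2+\cdots+x_n^2}},\qquad f:=\sum_{j=1}^{n-2}\rho_j\,\rho_{j+1}\,\rho_{j+2}.
\]
Then $f\in\fS(\R^n)$, $\delta(f)\leq4$, and $\dist(f,\Net1(\R^n))=n-2$.
\end{thm}
\begin{proof}
Let $e_1,\ldots,e_n$ be the standard basis. We have $\rho_j\in D_W$ for $W=\spn\{e_1,\ldots,e_{j-1}\}$, so $f\in\fS(\R^n)$. Write $\tau_j:=\rho_j\rho_{j+1}\rho_{j+2}$ for $1\leq j\leq n-2$, and $\tau_j:=0$ for other $j$. Note that $\|\tau_j\|\leq1$.

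Let $v\neq0$, and let $k=k(v)$ be the largest index with $v_k\neq0$. By \eqref{eq:LD}, we have $L_{\pm v}\rho_j=\rho_j$ for $j>k$, while $L_v\rho_j=-L_{-v}\rho_j$ is constant for $j\leq k$. Counting the constant factors in each $L_v\tau_j$, we find
\[
J_vf=\text{constant}+2L_v\tau_k,\qquad S_vf=2L_v\tau_{k-1}+2\sum_{j>k}\tau_j.
\]
The first formula gives $\delta_1(f)\leq4$. On any two-dimensional subspace, $k(v)$ is constant almost everywhere, so the second gives $\delta_2(f)\leq4$.

Extend each $s\in\{-1,1\}^3$ to a sequence $s_1,\ldots,s_n$ of period three. Define linear functionals on $\fS(\R^n)$, of norm at most one, by
\[
\omega_s(g):=(L_{s_ne_n}\cdots L_{s_1e_1}g)(0),\qquad\omega:=\frac18\sum_{s\in\{-1,1\}^3}s_1s_2s_3\,\omega_s.
\]
If $g(x)=\varphi(a\cdot x+b)$ and $a_i$ is the first nonzero coordinate of $a$, then $\omega_s(g)=\varphi(\sgn(s_ia_i)\infty)$. This depends on only one of $s_1,s_2,s_3$, so $\omega(g)=0$. Constants are annihilated as well, and hence $\omega$ vanishes on $\Net1(\R^n)$. On the other hand, $\omega_s(\rho_j)=s_j$, so that $\omega_s(f)=(n-2)s_1s_2s_3$. Thus
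\[
n-2=\omega(f)\leq\dist(f,\Net1(\R^n))\leq\|f\|\leq n-2.\qedhere
\]
\end{proof}

Together with Lemma \ref{lem:astral} and Theorem \ref{thm:distance}, these examples complete the proof of Theorem~\ref{thm:A}.

\section{Activation functions with polynomial asymptotes}\label{sct:unbounded}

In this section $\varphi$ is continuous and nonpolynomial, with asymptotes $Q_\pm$. We begin with two elementary facts, the first of which is also used in \cite[Section 3]{vN}.

\begin{lem}\label{lem:elementary}
Let $l\geq0$.
\begin{enumerate}[(i)]
\item If $f\in\Clo l$ and $g\in\overline{\Net1(\R)}$ is uniformly continuous, then $g\circ f\in\Clo{l+1}$.
\item Let $H$ be a vector space of functions on $\R^n$ whose only bounded element is $0$, and let $B$ be a closed vector space of bounded functions. Then the sum $H+B$ is direct and closed.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $f_k\in\Net l(\R^n)$ and $g_k\in\Net1(\R)$ converge to $f$ and $g$, then $g_k\circ f_k\in\Net{l+1}(\R^n)$ and
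\[
\|g_k\circ f_k-g\circ f\|\leq\|g_k-g\|+\|g\circ f_k-g\circ f\|\to0.
\]
(ii) Clearly $H\cap B=\{0\}$. If $h_k+u_k$ converges uniformly, with $h_k\in H$ and $u_k\in B$, then $h_k-h_{k'}$ is bounded for all large $k,k'$. So $(h_k)$ is eventually constant, and $(u_k)$ converges in $B$.
\end{proof}

Part (ii) applies to all the spaces $H=\cH_\varphi^l(\R^n)$, because for $h\in H$ and $x\in\R^n$ the function $t\mapsto h(tx)$ is, for $t\geq0$, a polynomial without constant term.

\subsection{One hidden layer}

Write $B(\R^n):=\Cr(\R^n)$ if $Q_+=Q_-$, and $B(\R^n):=\fS_1(\R^n)$ otherwise. By (N2), Theorem \ref{thm:distance} and \eqref{eq:ridge}, we have $\fS_1(\R)=\fS(\R)$ and, in both cases,
\begin{equation}\label{eq:B}
B(\R^n)=\overline{\spn}\{g\circ p_a:g\in B(\R),~a\in\R^n\}.
\end{equation}

\begin{lem}\label{lem:1d}
We have $\Net1(\R)\subseteq\cH^1_\varphi(\R)+B(\R)\subseteq\overline{\Net1(\R)}$.
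\end{lem}
\begin{proof}
We first verify that $C_0(\R)\subseteq\overline{\Net1(\R)}$, as indicated in \cite{vN}. Let $\Delta g(t):=g(t+1)-g(t)$, and let $r\in\N$ exceed the degrees of $Q_\pm$. Then $\Delta^r\varphi\in\Net1(\R)\cap C_0(\R)$. If this function were zero, then for each $t$ the map $j\mapsto(\varphi-Q_-)(t+j)$ would be a polynomial on $\Z$ tending to $0$ at $-\infty$. This would force $\varphi=Q_-$. Hence $\Delta^r\varphi\neq0$, and (N1) applies. It now suffices to prove that
\begin{equation}\label{eq:types}
\Net1(\R)+C_0(\R)=\cH^1_\varphi(\R)+B(\R).
\end{equation}

Say that $g\in C(\R)$ has \emph{type} $(U,V)$ if $U$ and $V$ are polynomials with $g(t)-U(t)-\sgn(t)V(t)\to0$ as $|t|\to\infty$. A type determines $g$ up to an element of $C_0(\R)$. The right-hand side of \eqref{eq:types} consists exactly of the functions having a type with
\begin{equation}\label{eq:degrees}
\deg U\leq\max\{d_+,0\},\qquad\deg V\leq d_-.
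\end{equation}
We must therefore show that \eqref{eq:degrees} describes the vector space $\mathcal T$ of types of elements of $\Net1(\R)$.

This space is the smallest one that contains the type $(1,0)$ of the constant $1$, contains the type $\frac12(Q_++Q_-,Q_+-Q_-)$ of $\varphi$, and is invariant under
\[
(U(t),V(t))\mapsto\big(U(at+b),\sgn(a)V(at+b)\big)\qquad(a\neq0,~b\in\R).
\]
In particular its elements satisfy \eqref{eq:degrees}. Conversely, let $(\sum_iU_it^i,\sum_iV_it^i)\in\mathcal T$. Varying $a>0$ with $b=0$ shows that each homogeneous component $(U_it^i,V_it^i)$ lies in $\mathcal T$. Taking $a=-1$ then shows that $(U_it^i,0)$ and $(0,V_it^i)$ do. Applied to the type of $\varphi$, this gives $(t^{d_+},0)\in\mathcal T$ if $d_+\geq0$, and $(0,t^{d_-})\in\mathcal T$ if $d_-\geq0$. The translates of $t^d$ span all polynomials of degree at most $d$, so $\mathcal T$ contains every pair satisfying \eqref{eq:degrees}.
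\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}, part 1]
Compose the inclusions of Lemma \ref{lem:1d} with the maps $p_a$ and take linear combinations. With \eqref{eq:B}, this gives
\[
\Net1(\R^n)\subseteq\cH^1_\varphi(\R^n)+B(\R^n)\subseteq\Clo1.
\]
The sum in the middle is direct and closed by Lemma \ref{lem:elementary}(ii).
\end{proof}

\subsection{Several hidden layers}

Now assume that $Q_\pm$ are affine. Write $A:=\Cr(\R^n)$ if $Q_+=Q_-$, and $A:=\fS(\R^n)$ otherwise. In both cases $A$ is a closed unital algebra.

\begin{lem}\label{lem:remainder}
If $l\geq0$, $h\in\cH^l_\varphi(\R^n)$ and $u\in A$, then $\varphi\circ(h+u)-\varphi_\infty\circ h\in A$.
\end{lem}
\begin{proof}
The function in question is $x\mapsto G(h(x),u(x))$, where $G(t,s):=\varphi(t+s)-\varphi_\infty(t)$. As $t\to\pm\infty$, we have $G(t,s)\to Q_\pm(s)$ uniformly for $s\in I:=[-\|u\|,\|u\|]$.

Suppose that $Q_+=Q_-$. Then $\beta=0$, so $h$ is linear. The function $G$ extends continuously to $(\R\cup\{\infty\})\times I$. By the Stone--Weierstrass theorem it is a uniform limit of sums of functions $g(t)s^i$ with $g\in C_0(\R)+\R1$. Each $(g\circ h)\,u^i$ lies in $\Cr(\R^n)$, as required.

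Suppose that $Q_+\neq Q_-$. Then $G$ extends continuously to $[-\infty,\infty]\times I$, and is a uniform limit of polynomials in $\tanh t$ and $s$. It remains to see that $\tanh\circ h\in\fS(\R^n)$. By the distributive laws for $\max$, $\min$ and $+$, the functions $\max_i\min_jp_{a_{ij}}$, with finite index sets, form a vector space closed under absolute values. By \eqref{eq:H}, $h$ is of this form. Hence
\[
\tanh\circ h=\max_i\min_j\,(\tanh\circ p_{a_{ij}}),
\]
and a closed algebra of bounded functions is closed under $\max$ and $\min$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}, part 2]
Since biases can be absorbed into $u$, Lemma \ref{lem:remainder} and induction on $l$ give
\[
\Net l(\R^n)\subseteq\cH^l_\varphi(\R^n)+A.
\]
This holds for $l=\infty$ as well, by taking unions. The right-hand side is direct and closed by Lemma \ref{lem:elementary}(ii). It remains to show that both summands are approximable, for which we may take $l\geq2$ finite.

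The function $\varphi_\infty$ is Lipschitz and belongs to $\overline{\Net1(\R)}$ by Lemma \ref{lem:1d}. So Lemma \ref{lem:elementary}(i) and induction give $\cH^l_\varphi(\R^n)\subseteq\Clo l$.

If $Q_+=Q_-$, then $A\subseteq\Clo1$ by part 1. If $Q_+\neq Q_-$, then all translates of $\tanh$ belong to $\overline{\Net1(\R)}$. In that case (N3) and two applications of Lemma \ref{lem:elementary}(i) give $A=\overline{\cN^2_{\tanh}(\R^n)}\subseteq\Clo2$. Finally, a bounded $f\in\Clo j$ also lies in $\Clo{j+1}$: apply Lemma \ref{lem:elementary}(i) with a function $g\in C_0(\R)$ that is the identity on the range of $f$. Thus $A\subseteq\Clo l$.
\end{proof}

\section{Deep networks with rectified powers}\label{sct:powers}

In this section $\varphi(t)=\max(t,0)^k$, with $k\geq2$. We shall use a partition of unity argument of a kind standard in real algebraic geometry. It produces approximations only. The related question of exact representation by maxima and minima of polynomials is the Pierce--Birkhoff conjecture, to which Lai, Lim and Ren have recently given a counterexample \cite{LLR}.

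We need the following two facts \cite[Theorem 2.7.2 and Proposition 2.6.2]{BCR}.
\begin{enumerate}
\item[(S1)] Every open semialgebraic subset of $\R^n$ is a finite union of sets $\{q_1>0,\ldots,q_r>0\}$, with $q_1,\ldots,q_r$ polynomials.
\item[(S2)] A continuous semialgebraic function on a closed semialgebraic subset of $\R^n$ is bounded in absolute value by $C(1+|x|^2)^N$, for some $C>0$ and $N\in\N$.
\end{enumerate}

\begin{lem}\label{lem:Urysohn}
The set $\Net\infty(\R^n)$ is an algebra containing the polynomials. For any two disjoint closed semialgebraic sets $K_0,K_1\subseteq\R^n$, it contains a function $u$ with $0\leq u\leq1$, $u|_{K_0}=0$ and $u|_{K_1}=1$.
\end{lem}
\begin{proof}
We have $t^k=\varphi(t)+(-1)^k\varphi(-t)$. Taking linear combinations of translates gives $1,t,t^2\in\Net1(\R)$. Hence $f\in\Net l(\R^n)$ implies $f,f^2\in\Net{l+1}(\R^n)$, and the first statement follows by polarisation.

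For the second we may assume $K_1\neq\emptyset$. The one-layer network
\[
\sigma(t):=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj\varphi(kt-j)
\]
is the distribution function of the mean of $k$ independent uniform variables on $[0,1]$. It takes values in $[0,1]$, vanishes for $t\leq0$, and equals $1$ for $t\geq1$. By (S1), there are finitely many polynomials $q_{ij}$ such that $\mu:=\max_i\min_jq_{ij}$ is positive exactly on $\R^n\setminus K_0$. Applying (S2) to $1/\mu$ on $K_1$ yields an everywhere positive polynomial $q$ with $q\mu\geq1$ on $K_1$. Put
\[
u:=\sigma\circ\Big(\sum_i\prod_j\sigma\circ(q\,q_{ij})\Big)\in\Net\infty(\R^n).
\]
At a point of $K_0$ every product vanishes, and at a point of $K_1$ at least one product equals $1$.
\end{proof}

\begin{prop}\label{prop:semialgebraic}
Let $f\in C(\R^n)$ be piecewise polynomial, or bounded and semialgebraic. Then $f\in\Clo\infty$.
\end{prop}
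\begin{proof}
Let $\eps>0$. In either case $f$ is semialgebraic, and there are polynomials $q_1,\ldots,q_r$ with $\min_i|f-q_i|\leq\eps$ everywhere. Namely, take the pieces of $f$ in the first case and suitable constants in the second. Lemma \ref{lem:Urysohn} provides networks $u_i$ with values in $[0,1]$ that equal $1$ where $|f-q_i|\leq\eps$ and vanish where $|f-q_i|\geq2\eps$. The networks $\lambda_i:=u_i\prod_{j<i}(1-u_j)$ are nonnegative, and their sum is $1-\prod_i(1-u_i)=1$. Hence $\sum_i\lambda_iq_i$ is a network satisfying
\[
\Big|f-\sum_i\lambda_iq_i\Big|\leq\sum_i\lambda_i|f-q_i|\leq2\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
By induction on the depth, every network is continuous and piecewise polynomial, and in particular semialgebraic. A network at finite distance from a bounded function is bounded. Together with Proposition \ref{prop:semialgebraic}, this proves the first two statements.

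Let $n\geq2$ and $l\in\N$. Choose an integer $N>k^l$ and put $f(x):=\tanh(x_2-x_1^N)$. Then $\|f\|=1$, and $f\in\Clo\infty$ by Lemmas \ref{lem:Urysohn}, \ref{lem:1d} and \ref{lem:elementary}(i). On the curve $\Gamma_c(t):=(t,t^N+c,0,\ldots,0)$, the function $f$ has the constant value $\tanh c$.

Let $q$ be a nonzero polynomial in two variables of degree less than $N$. Its monomials $x_1^ix_2^j$ have distinct weights $i+Nj$. Hence the leading term of $t\mapsto q(t,t^N+c)$ does not depend on $c$, and has positive degree unless $q$ is constant. In particular, the sign of $q(t,t^N+c)$ for large $t$ does not depend on $c$. So $\varphi\circ q$ eventually equals $q^k$ on each of the curves, or eventually equals $0$ on each of them. By induction on $j\leq l$, every $g\in\Net j(\R^n)$ therefore admits a single polynomial $q$ of degree at most $k^j$ such that, for each $c\in\R$,
\[
g(\Gamma_c(t))=q(t,t^N+c)\qquad\text{for all sufficiently large }t.
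\]
If $g\in\Net l(\R^n)$ is at finite distance from $f$, then $g$ is bounded, so its polynomial $q$ is a constant. We conclude that $\|f-g\|\geq\sup_c|\tanh c-q|\geq1$. Equality holds for $g=0$.
\end{proof}

\section{Open questions}

The best constant in the upper bound of \eqref{eq:distance} lies between $(n-2)/4$ and $2n$. We do not know its value, even for $n=2$. Nor do our arguments bound the number of neurons needed to come close to the optimal error. The compactness argument in Lemma \ref{lem:correction} and the density argument in Proposition \ref{prop:D} would have to be made quantitative for that purpose.

For activation functions of faster than linear growth, the classification given here is complete only for one hidden layer. Theorem \ref{thm:C} treats the rectified powers when the depth is unrestricted, and shows that no fixed depth gives the same answer. What is the closure at a fixed depth $l\geq2$? The last proof suggests looking for a description in terms of algebraic sets of bounded degree. For general polynomial asymptotes, one may also ask how far the closure at such depths depends on $\varphi$ itself and not just on $Q_\pm$.

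Finally, Theorem \ref{thm:B} shows that, beyond two hidden layers, the effect of depth on global approximation with ReLU, GELU or Softplus lies entirely in the spaces $\cH^l_\varphi(\R^n)$. Comparing these spaces for different $l$ is the problem of exact representation of piecewise linear functions studied in \cite{HBDS}. It would be interesting to know whether the freedom to use a smooth activation function is of any help there.

\end{document}
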